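# The Trade-off between Anonymity and Cover Traffic on Networks of Small Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much anonymity a given amount of cover traffic buys on a given network. We use Zheng's model of anonymous communication as a distributed OR algorithm, with encrypted edges that are tapped independently. On a graph with $n$ nodes and diameter $D$, we determine the least leakage of a randomized algorithm within a factor $\gamma\approx3.591$ and an additive $O(\log D+\log\log n)$ bits, for every tap probability and every budget of idle messages. The answer is a sum of truncated $k$-median costs of the graph. Convergecast on one spanning tree with independent dummy senders attains the upper bound. The factor $\gamma$ between the sum and the optimum is best possible. Convergecast must also lose some constant factor: on certain graphs, without cover traffic, every deterministic algorithm leaks at least $1.2$ times as much as a randomized one.

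## 1 Introduction

*Cover traffic* consists of the messages a system sends when nobody has anything to say. It has been part of anonymous communication since Chaum [5]. A designer can spend it in many ways, and can combine it with random routes, delays and secret sharing. It is natural to ask which combination is best for a given topology.

Das et al. [6] and Ando et al. [1] bound the overhead needed for negligible leakage, and Oya et al. [12] analyze dummy strategies for mixes. These results do not give the optimum as a function of the network. For spreading protocols without cover traffic, the predecessor or *first-spy* attack [14, 4] gives lower bounds, and Guerraoui et al. [9] apply it to arbitrary graphs.

The closest work is that of Zheng [15], whose model we adopt. For deterministic algorithms that send at most $\alpha<n-1$ messages, Zheng proves a leakage of at least $p\log\frac n{\alpha+1}$, where $p$ is the tap probability, together with bounds in terms of distances. That paper gives no matching algorithms for this trade-off, and its attempt at the randomized case stops at a problem about secret sharing.

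We ask whether one simple kind of algorithm is nearly optimal among all randomized algorithms, across topologies and budgets, and which property of the graph then decides the leakage.

### 1.1 Modeling

**System.** A uniformly random node has something to send, and a target node must learn that some node does. The adversary taps each edge with probability $p=1-\mathrm e^{-\lambda}$. In our main model it sees when messages are sent but cannot read them.

**Cost.** We charge an algorithm for the expected number $\beta$ of messages it sends when there is no sender. This is at most its worst-case communication complexity, so our lower bounds apply to that measure too.

### 1.2 Contribution

Let $d$ be the distance in the graph. For integers $j,k\ge1$ define
$$
\kappa_\lambda(j)=\min_{1\le|S|\le j}\ \frac1n\sum_{v}\left(1-\mathrm e^{-\lambda d(v,S)}\right),
\qquad
M_\lambda(k)=\sum_{i\ge0}\kappa_\lambda(2^ik).
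$$
Thus $\kappa_\lambda(j)$ is the probability of meeting a tap on the way to the nearest of $j$ well-placed centers. Let $\gamma=3.591\ldots$ be the root of $\gamma\ln\gamma=\gamma+1$.

Our main result is Theorem 4.3. With $M=M_\lambda(1+\lceil p\beta\rceil)$, the least leakage under encryption lies between
$$
M-O(\log(M+2))\qquad\text{and}\qquad \gamma M+O(\log D+\log\log n).
$$
So cover traffic removes roughly the first $\log(1+p\beta)$ terms of the sum. The upper bound uses only a fixed tree and independent dummy senders.

For example, take the hypercube with $p=1/\log n$ and $\beta=n^{c}$, where $0\le c<1$ is fixed. The bounds of [15] are $O(1)$ here. We find that the least leakage is $\Theta(\log n)$.

The proof also limits the value of randomness without encryption, on every graph. Apart from a factor $\gamma$ in the tap rate and a term logarithmic in the leakage, $r$ random bits save at most $\log(r+1)$ bits of leakage (Corollary 4.4).

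Finally, we study the constants. Theorem 5.1 shows that $\gamma$ cannot be lowered in the upper bound. Theorem 5.2 shows that, without cover traffic, random routes can beat all deterministic algorithms by a factor of $1.2$. In this model, therefore, the advantage of free routes over fixed ones [3] is real but bounded.

## 2 Preliminaries

Logarithms are binary, and $\log^+x=\max\{0,\log x\}$. Implicit constants are absolute, except in Section 5.

### 2.1 Computational Model

**OR Algorithms.** Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and diameter $D$, known to all nodes. Write $B(v,x)=\{z:d(v,z)\le x\}$.

Computation is synchronous and lasts a fixed finite number of rounds. In each round a node may send each neighbor a message from a countable set, or stay silent. Every node has an input bit and private coins, and $R$ denotes all the coins. In an *OR algorithm*, a target node $t$ always outputs the OR of the inputs. One target is enough, since $t$ can flood a positive answer from a fixed round on, at no cost in leakage or idle messages.

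The input $I_v$ has a single 1, at the *initiator* $v$. The execution on the all-zero input $I_0$ is the *idle execution*. The *history* of an edge records what crosses it in each round.

**Definition 2.1.** The *cover traffic* of an algorithm is the expected number of messages in its idle execution. The algorithm is *quiet* if this number is zero. Its *idle entropy* is the joint entropy of all histories in the idle execution.

**Deviation Lists.** Fix an order on $E$. A *slot* is a pair (round, edge), and slots are ordered lexicographically. Given $v$ and $R$, compare the executions on $(I_v,R)$ and $(I_0,R)$. The *deviation list* $e_1,e_2,\dots$ consists of the edges whose histories differ, ordered by their first differing slots.

**Lemma 2.2.** *Each $e_j$ has an endpoint in $\{v\}\cup e_1\cup\dots\cup e_{j-1}$. If $v\ne t$, some $e_j$ contains $t$.*

*Proof.* A node other than $v$ behaves identically in the two executions until it receives something different. So a node causing the first difference on $e_j$ is either $v$ or an endpoint of an edge that differed in an earlier round. The second claim holds because the two outputs of $t$ differ. ∎

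### 2.2 Threat Model and Anonymity Metric

The initiator $U$ is uniform on $V$. At *tap rate* $\lambda>0$, the set $F$ contains each edge independently with probability $p=1-\mathrm e^{-\lambda}$. The variables $U,R,F$ are independent.

The *full view* consists of the histories of the edges in $F$. The *filtered view*, which models encryption, records only in which rounds and directions these edges carry a message. The leakage is the mutual information $\mathrm I(U;O,F)$, where $O$ is the view. We write it as $\Phi_\lambda(\Pi)$ for the full view and $\Psi_\lambda(\Pi)$ for the filtered view. These are the two leakages of [15], averaged over $F$, and $\Psi_\lambda\le\Phi_\lambda$.

We use two standard facts. First, $\mathrm I(U;O)$ is at most the average divergence of the law of $O$ given $U$ from any fixed law. Second, by the Donsker–Varadhan inequality, every positive function $A$ satisfies
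$$
\mathrm E\log A(U,O)\le \mathrm I(U;O)+\log\mathrm E\,A(U',O),\tag{1}
$$
where $U'$ is a copy of $U$ independent of $O$.

## 3 Lower Bound of Anonymity Leakage

Take the first tapped edge in the deviation list, and let $Z$ be an endpoint supplied by Lemma 2.2. If there is no such edge, put $Z=t$. The distance $d(U,Z)$ is at most the number of untapped edges at the start of the list. The list is independent of $F$, so
$$
\Pr\big(d(U,Z)\ge x\mid U\big)\le\mathrm e^{-\lambda x}\qquad(x\ge0).\tag{2}
$$

Against a quiet algorithm the adversary sees this edge, which is the first-spy attack. With cover traffic it may not. The following lemma replaces that attack.

**Lemma 3.1.** *Suppose that either*

- *a) $O$ is the filtered view, the cover traffic is at most $\beta$, and $a=p\beta$; or*
- *b) $O$ is the full view and the idle entropy is at most $a$.*

*Then there are a sequence of nodes $\mathcal L$ determined by $(O,F)$, and a set of nodes $\mathcal L_0$ and an integer $K\ge0$ determined by $(R,F)$, with the following properties. We have $\mathrm EK\le a$ and $|\mathcal L_0|\le2K$. Almost surely, $Z$ lies in $\mathcal L_0$ or among the first $2K+3$ terms of $\mathcal L$.*

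*Proof.* We mark some tapped slots of a view.

In case a), mark the first non-empty slot of each tapped edge.

In case b), mark a slot unless its content has conditional probability above $1/2$ in the idle execution, given $F$ and the contents of the earlier tapped slots. If those earlier contents have probability zero, mark the slot.

Let $K$ be the number of marks in the idle view with the same $R$ and $F$, and let $\mathcal L_0$ consist of the endpoints of its marked slots. In case a), $\mathrm EK\le p\beta$. In case b), an idle view with $K$ marks has probability at most $2^{-K}$ given $F$, so $\mathrm EK$ is at most the idle entropy. Let $\mathcal L$ be $t$ followed by the endpoints of the marked slots of the real view, in order.

If the two executions agree on $F$, then $Z=t$ and we are done. Otherwise take the first tapped slot in which they differ. Its edge contains $Z$, and the two views have the same marks before it.

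If this edge has a mark in the idle view, then $Z\in\mathcal L_0$. If it has none, the slot is marked in the real view. Indeed, in case a) the edge is silent throughout the idle execution, and in case b) two different contents cannot both have probability above $1/2$. The slot is then among the first $K+1$ marks of the real view. ∎

**Theorem 3.2.** *In either case of Lemma 3.1, let $L=\mathrm I(U;O,F)$ and $k=1+\lceil a\rceil$. Then*
$$M_\lambda(k)\le L+O(\log(L+2)).$$

*Proof.* We average the two lists into a measure $Q$ on $V$, show that $Q$ has enough mass near $U$, and sample centers from $Q$.

Put $w(j)=\min\{1,(k/j)^2\}$, so that $\sum_{j\ge1}w(j)\le2k$. Let $\omega(z)=w(j)$ if $z$ first appears in $\mathcal L$ at position $j$, and $\omega(z)=0$ if it does not appear. Let $\omega_0$ be the indicator of $\mathcal L_0$. Define
$$
Q(z)=\mathrm E\big(\omega(z)+\omega_0(z)\big),\qquad q_v(z)=Q\big(B(v,d(v,z))\big).
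$$
Then $Q(V)\le4k$, and $Q(Z)>0$ almost surely.

Fix $0<\theta<1$. Summing over the spheres around $v$ in order of radius gives
$$
\sum_{z:\,0<q_v(z)\le1}Q(z)\,q_v(z)^{-\theta}\le\int_0^1y^{-\theta}\,dy=\frac1{1-\theta}.\tag{3}
$$
Put
$$
A=1+\sum_{z:\,0<q_U(z)\le1}\omega(z)\,q_U(z)^{-\theta},
$$
and define $A_0$ in the same way from $\omega_0$. Since $\omega$ is determined by $(O,F)$, inequalities (1) and (3) give $\mathrm E\log A\le L+\log\frac2{1-\theta}$. Since $\omega_0$ is independent of $U$, Jensen's inequality gives $\mathrm E\log A_0\le\log\frac2{1-\theta}$.

By Lemma 3.1, almost surely
$$AA_0\ge w(2K+3)\max\{1,q_U(Z)^{-\theta}\}.$$
Moreover, $\mathrm E\log\frac1{w(2K+3)}\le2\log\left(1+\frac{2a+3}k\right)\le4$. Taking $\theta=1-1/(L+2)$, we obtain
$$
\mathrm E\log^+\frac1{q_U(Z)}\le\frac1\theta\left(L+2\log\frac2{1-\theta}+4\right)=L+O(\log(L+2)).\tag{4}
$$

Let $\rho$ be an independent exponential variable of rate $\lambda$. Let $S_i$ consist of $2^ik$ independent samples from $Q/Q(V)$. Then
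$$
\kappa_\lambda(2^ik)\le\Pr\big(S_i\cap B(U,\rho)=\varnothing\big)\le\mathrm E\exp\big(-2^iQ(B(U,\rho))/4\big).
$$
Summing over $i$ gives
$$M_\lambda(k)\le\mathrm E\log^+\frac1{Q(B(U,\rho))}+O(1).$$
By (2), $\rho$ stochastically dominates $d(U,Z)$ given $U$. Hence the last expectation is at most the left side of (4). ∎

On every graph $\kappa_\lambda(j)\ge p(1-j/n)$, and therefore
$$M_\lambda(k)\ge p\log(n/k)-2.\tag{5}$$
Up to $O(\log\log n)$, this extends the bound $p\log\frac n{\alpha+1}$ of [15] to randomized algorithms.

The sum can be much larger than (5). In the hypercube example of Section 1.2, take $\delta>0$ small in terms of $c$. Any $n^{(1+c)/2}$ balls of radius $\delta\log n$ cover only $o(n)$ nodes. So $\Omega(\log n)$ terms of the sum are $\Omega(1)$, and the leakage is $\Theta(\log n)$.

## 4 Trade-off between Anonymity and Cover Traffic

### 4.1 Convergecast with Dummy Senders

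Let $Y$ be a spanning tree rooted at $t$, and let $s\ge0$. We modify the convergecast of [15, Section 5.1].

> **Algorithm $\Pi(Y,s)$.**
> 1. Each node independently becomes a *dummy* with probability $1-\mathrm e^{-s/n}$.
> 2. In round $n-d_Y(v,t)$, node $v$ computes the OR of its input and all bits it has received.
> 3. If $v=t$, it outputs this bit. Otherwise it sends the bit to its parent, provided that it has input 1, is a dummy, or has received a message.

This is an OR algorithm whose cover traffic is at most $s$ times the depth of $Y$. For $s=0$ it is deterministic and quiet.

Let $C$ be the component of $U$ in $Y-F$. For real $k>0$ define
$$W_\lambda(Y,k)=\mathrm E\log\left(1+\frac n{k|C|}\right).$$
Note that
$$W_\lambda(Y,k')\le W_\lambda(Y,k)+\log^+(k/k').\tag{6}$$

**Lemma 4.1.**

- *a) $\Psi_\lambda(\Pi(Y,s))\le W_\lambda(Y,s)$ for $s>0$, and $\Phi_\lambda(\Pi(Y,0))\le W_\lambda(Y,1)$.*
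- *b) $W_\lambda(Y,k)\le\gamma\,W_{\lambda/\gamma}(Y,k)$.*

*Proof.* For a), fix $F$. Call a component of $Y-F$ *occupied* if it contains a dummy or the initiator. The occupied components determine the filtered view.

When the initiator is in $C$, the set of occupied components has its idle law conditioned on $C$ being occupied. The divergence from the idle law is thus
$$-\log\left(1-\mathrm e^{-s|C|/n}\right)\le\log\left(1+\frac n{s|C|}\right).$$
For $s=0$, the full view is determined by $C$, whose entropy is $\mathrm E\log(n/|C|)$.

For b), let $\varphi(x)=x\log(1+\frac1{kx})$, which is concave with $\varphi(0)=0$. Then $W_\lambda$ is the expected sum of $\varphi(|C'|/n)$ over all components $C'$ of $Y-F$.

Cutting one more edge increases this sum by $\varphi(x)+\varphi(y)-\varphi(x+y)$, where $xn$ and $yn$ are the sizes of the two new parts. This gain is nonnegative and nondecreasing in $x$ and $y$, so it shrinks as other edges are cut. The derivative of $W_\lambda$ in $p$ is the sum over edges of the expected gains. Hence $W_\lambda$ is nondecreasing and concave in $p$, and therefore concave in $\lambda$. Since $W_0\ge0$, the claim follows. ∎

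### 4.2 Choice of the Tree

Optimal center sets of different sizes need not fit together. This difficulty is familiar from hierarchical clustering [13, 10, 2]. We handle it with randomly shifted geometric radii, the device by which Goemans and Kleinberg [8] obtained the same constant $\gamma$ for the minimum latency problem.

**Theorem 4.2.** *Let $k\ge1$ be an integer and $M=M_\lambda(k)$. There is a spanning tree $Y$ of diameter $O(D^2\log n)$ with*
$$W_{\lambda/\gamma}(Y,k)\le M+3\log(M+2)+3.$$

*Proof.* Put $\mu=\lambda/\gamma$ and $h=\lceil\log n\rceil$. For $0\le i\le h$ let $S_i$ attain $\kappa_\lambda(2^ik)$, so that $S_h=V$.

**Construction.** We grow a rooted forest on node sets $\varnothing=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_h$ with $S_i\subseteq V_i$. At stage $i$, define for every $z\in V$
$$
g_i(z)=\max\Big\{1,\ \max_{y\in V_{i-1}}\mathrm e^{-\mu d(z,y)}\big(g_{i-1}(y)+1\big)\Big\}.
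$$
In particular $g_0=1$ and $1\le g_i\le i+1$. By the triangle inequality,
$$g_i(z)\ge\mathrm e^{-\mu d(z,y)}g_i(y)\qquad(y,z\in V).\tag{7}$$
The function $g_{i-1}+1$ satisfies the same inequality, so $g_i=g_{i-1}+1$ on $V_{i-1}$.

Suppose $z\notin V_{i-1}$ and $g_i(z)>1$. Let $z$ point to the next node $z'$ on a shortest path to a maximizing $y$. The definition and (7) give $g_i(z')=\mathrm e^\mu g_i(z)$.

Now take each $z\in S_i\setminus V_{i-1}$. If $g_i(z)=1$, add it as a root. Otherwise follow the pointers until they reach $V_{i-1}$, which they do because $g_i$ increases. Add the nodes passed, with the pointers as parent edges. A node added at this stage has *level* $c(z)=i$.

Along such a chain $g_i$ grows by the factor $\mathrm e^\mu$ per edge. By (7) and the range of $g_i$, the chain has length at most
$$\min\{D,\ \mu^{-1}\ln(i+1)\}.\tag{8}$$
So the final forest spans $V$ and has depth at most $hD$. Contract its components and join them by a breadth-first tree. This gives a spanning tree $Y$ of diameter $O(D^2\log n)$.

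**The level at which a message is intercepted.** Tap at rate $\mu$. Let $\mathrm{top}(z)$ be the last node reached by climbing from $z$ along untapped forest edges. Define
$$f(z)=\mathrm E\big(c(\mathrm{top}(z))+\mathbf 1\{\mathrm{top}(z)\text{ is not a root}\}\big).$$

We claim that $f=i+1-g_i$ on $V_i$. On $V_{i-1}$ this follows from the previous stage, and for a new root it is immediate. For any other new node, induction along its chain gives
$$f(z)=(1-\mathrm e^{-\mu})(i+1)+\mathrm e^{-\mu}\big(i+1-g_i(z')\big)=i+1-g_i(z).$$
By (7), whenever $c(y)\le c(z)$ and $x\ge d(z,y)$, we therefore have
$$f(z)\le(1-\mathrm e^{-\mu x})(c(z)+1)+\mathrm e^{-\mu x}f(y).\tag{9}$$

Fix $v$, and let $\xi$ be uniform on $[0,1)$. For $j\in\mathbb Z$ put
$$x_j=\gamma^{j+\xi},\qquad\tau_j=\frac{\gamma+1}{\gamma-1}x_j.$$
Let $u_j$ be a node of least level in $B(v,x_j)$. Then $d(u_j,u_{j+1})\le x_j+x_{j+1}=\tau_{j+1}-\tau_j$. Also $u_j=v$ when $x_j<1$, and $f(u_j)=0$ when $x_j\ge D$.

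Apply (9) to $u_j,u_{j+1}$, multiply by $\mathrm e^{-\mu\tau_j}$, and sum over $j$. This gives
$$
f(v)\le\sum_j\left(\mathrm e^{-\mu\tau_j}-\mathrm e^{-\mu\tau_{j+1}}\right)(c(u_j)+1)
=1+\sum_{i\ge0:\,v\notin V_i}\left(1-\mathrm e^{-\mu\tau_{j(i)}}\right),
$$
where $j(i)$ is the least $j$ with $x_j\ge d(v,V_i)$. The equality holds because $c(u_j)>i$ exactly when $j<j(i)$.

The ratio $x_{j(i)}/d(v,V_i)$ is distributed as $\gamma^\xi$, which has mean $(\gamma-1)/\ln\gamma$. Hence
$$\mathrm E\,\tau_{j(i)}=\frac{\gamma+1}{\ln\gamma}\,d(v,V_i)\le\gamma\,d(v,S_i).$$
Using Jensen's inequality and averaging over $v$, we conclude that
$$\mathrm E\,c(\mathrm{top}(U))\le\mathrm Ef(U)\le M+1.\tag{10}$$

**From levels to component sizes.** A top of level $i$ is a root or has a tapped parent edge. By (8), the expected number of such tops is at most $2^ik(i+1)$.

Put $J=c(\mathrm{top}(U))$. The component $C$ contains all nodes with the same top as $U$. Therefore
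$$
\mathrm E\left(\frac{1+n/(k|C|)}{2^J(J+1)^3}\right)\le1+\frac1k\sum_{i\ge0}\frac{2^ik(i+1)}{2^i(i+1)^3}<3.
$$
By Jensen's inequality, $W_\mu(Y,k)\le\log3+\mathrm EJ+3\log(\mathrm EJ+1)$. Now use (10). ∎

### 4.3 The Trade-off

**Theorem 4.3.** *Let $G$ be a connected graph, $\lambda>0$ and $\beta\ge0$. Put $k=1+\lceil p\beta\rceil$ and $M=M_\lambda(k)$.*

- *a) Every randomized OR algorithm with cover traffic at most $\beta$ has $\Psi_\lambda\ge M-O(\log(M+2))$.*
- *b) Some $\Pi(Y,s)$ with cover traffic at most $\beta$ has both $\Psi_{\lambda/\gamma}\le M+\Delta$ and $\Psi_\lambda\le\gamma(M+\Delta)$, where*
$$\Delta=\min\{\log k,\ \log(D^2\log n)\}+O(\log(M+2)).$$

*Proof.* Part a) is trivial if the leakage exceeds $M$, and follows from Theorem 3.2 otherwise.

For b), take $Y$ from Theorem 4.2, and let $H=O(D^2\log n)$ be its depth from $t$. Put $s=\beta/H$ if $\beta\ge H$, and $s=0$ otherwise. The cover traffic is at most $\beta$. Since $k\le\beta+2$, in both cases
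$$k/\max\{1,s\}\le\min\{k,H+2\}.$$
By (6) and Theorem 4.2, $W_{\lambda/\gamma}(Y,\max\{1,s\})\le M+\Delta$. Lemma 4.1 gives both bounds. ∎

Since $M\le\lceil\log n\rceil$, the additive terms are $O(\log\log n)$ whenever either $D$ or $p\beta$ is polylogarithmic in $n$.

**Corollary 4.4.** *Let $\Pi$ be a randomized OR algorithm on a connected graph, with idle entropy at most $r$. This holds, for instance, if it uses at most $r$ random bits in total. Put $L=\Phi_\lambda(\Pi)$. Then some spanning tree $Y$ satisfies*
$$\Phi_{\lambda/\gamma}(\Pi(Y,0))\le L+\log(r+1)+O(\log(L+2)),$$
*and $\Phi_\lambda(\Pi(Y,0))$ is at most $\gamma$ times this bound.*

*Proof.* Apply Theorem 3.2 in case b), and Theorem 4.2, with $k=1+\lceil r\rceil$. Then use (6) with $k'=1$ and Lemma 4.1. ∎

## 5 Tightness of the Constants

Both constructions below start from a graph with $n_0$ nodes, of which $N$ are called *sources*, and attach $n_0$ new leaves to each source. We let $N\to\infty$ with all other parameters fixed, and we will have $\log n=\Theta(\log N)$.

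The initiator is a leaf with probability $N/(N+1)$. Conditioning on this event changes a leakage by at most $1+\frac{\log n}{N+1}=O(1)$. So when estimating leakages we take $U$ to be a uniform leaf, and write $X$ for its source.

Let $e^*$ be the first tapped edge in the deviation list, or a null symbol if there is none. For a quiet algorithm, $F$ and the filtered view determine $e^*$. For any deterministic algorithm, $F$ and the full view determine it, because the idle execution is known.

### 5.1 Randomized Case

On the complete graph, a star $Y$ has $W_\lambda(Y,1)\le p\log(n+1)+2$. By (5), the least quiet leakage there is $(1+o(1))M_\lambda(1)$ for fixed $\lambda$. The other end of the interval in Theorem 4.3 is approached as well.

**Theorem 5.1.** *For every $\varepsilon>0$ there are $\lambda>0$ and arbitrarily large graphs of bounded diameter, with $M_\lambda(1)=\Theta(\log n)$, on which every quiet randomized OR algorithm has $\Psi_\lambda\ge(\gamma-\varepsilon)M_\lambda(1)$.*

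*Proof.* Fix a rational $\delta>0$ and an integer $h\ge2$. Put $\rho_j=(1+\delta)^j$, and choose $\ell\ge2$ so that $\ell\rho_0,\dots,\ell\rho_h$ are integers. Let $w\to\infty$ through values for which $w_j=w/\rho_j$ is an integer for $0\le j<h$. Put $w_h=0$.

The sources are the binary strings of length $w$. For $1\le j\le h$, each string of length $w_j$ has a *hub of level $j$*. This hub is joined to every source with that prefix by a separate path of length $\ell\rho_j$. The single hub of level $h$ is $t$. After the leaves are attached, $\log n=2w+O(1)$ and the diameter is bounded.

To bound $\kappa_\lambda(2^i)$, use the hubs of level $j$ as centers when $w_j\le i<w_{j-1}$, and use the sources when $i\ge w$. This gives
$$
M_\lambda(1)\le\lambda\ell\sum_{j=1}^h\rho_j(w_{j-1}-w_j)+\lambda\log n+O(1)\le\lambda\ell w(\delta h+2)+O(1).\tag{11}
$$
By (5), $M_\lambda(1)=\Theta(\log n)$.

Every edge belongs to one source, as a leaf edge or as part of a path to a hub. Let $c(e)$ be the length of the longest common prefix of that source and $X$. Give the null symbol the value $0$. Given $e^*$ and $c(e^*)$, there are at most $2^{w-c(e^*)}$ possibilities for $X$. Hence the leakage is at least $\mathrm E\,c(e^*)-\log(w+1)$.

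Put $m=\lceil\gamma\delta h\ell\rho_h\rceil$. Let $P$ be the initial part of the deviation list, stopped as soon as it touches $t$ or has $m$ edges. Each edge of $P$ is $e^*$ with probability at least $p\,\mathrm e^{-\lambda m}$. We claim that
$$\sum_{e\in P}c(e)\ge\ell w\big(\gamma h\ln(1+\delta)-1\big).\tag{12}$$

If $P$ does not touch $t$, it has $m$ edges, each with $c(e)\ge w_{h-1}$, and (12) follows.

Otherwise take a simple path in $P$ from $X$ to $t$. Let $j_1<\dots<j_b=h$ be the successive record levels of the hubs on it, and put $j_0=0$. Between the record hubs of levels $j_a$ and $j_{a+1}$, the path has at least $\ell(\rho_{j_a}+\rho_{j_{a+1}})$ edges. Each of them has $c(e)\ge w_{j_a}$, since no higher hub has been passed. Before the first hub there are $\ell\rho_{j_1}$ edges with $c(e)=w$. The sum in (12) is therefore at least
$$\ell w\left(\sum_{a=0}^{b-1}\Big(1+\frac{\rho_{j_{a+1}}}{\rho_{j_a}}\Big)-1\right).$$
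Now (12) follows from the inequality $1+y\ge\gamma\ln y$, which holds for all $y>0$ with equality at $y=\gamma$.

By (11) and (12), as $w\to\infty$ the ratio of the leakage to $M_\lambda(1)$ is at least
$$\frac{p\,\mathrm e^{-\lambda m}}\lambda\cdot\frac{\gamma h\ln(1+\delta)-1}{\delta h+2}-o(1).$$
Choose $\delta$ small, then $h$ large, then $\lambda$ small. ∎

### 5.2 Deterministic Case

One might hope that convergecast is optimal to first order, and that only the formula loses a factor. This is false.

The idea is to hide a sender $x$ in a random set $y$, and later to describe the route by $y\setminus\{x\}$. Each description says little about $x$, although the two together reveal it. A deterministic algorithm cannot imitate this. The phenomenon is akin to the failure of successive refinement in source coding [7].

**Theorem 5.2.** *For each statement below, there are $\lambda>0$, arbitrarily large graphs of bounded diameter, and quiet randomized OR algorithms $\Pi$ on them for which it holds.*

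- *a) $\Psi_\lambda(\Pi)=\Theta(\log n)$, and every quiet deterministic OR algorithm has $\Psi_\lambda\ge1.2\,\Psi_\lambda(\Pi)$.*
- *b) $\Phi_\lambda(\Pi)=\Theta(\log n)$, and every deterministic OR algorithm has $\Phi_\lambda\ge1.1\,\Phi_\lambda(\Pi)$.*

*Proof.* Put $(\nu,\sigma)=(1,2/5)$ for a), and $(\nu,\sigma)=(2,1/4)$ for b). Choose the parameters in this order:

- a small $\varepsilon$ with $1/\varepsilon$ an integer;
- a twentieth power $b$ with $b^\varepsilon\ge6/\varepsilon$, and $m=b^{1-\sigma}\le b/2$;
- a large multiple $\ell$ of $20/\varepsilon$, and $\lambda=\varepsilon/\ell$.

Let $h\to\infty$ and $N=b^h$.

**The graph.** The sources are the tuples $x\in[b]^h$. A *label* is an $h$-tuple of subsets of $[b]$, either all of size $m$ (a *large* label) or all of size $m-1$ (a *small* label). Membership and inclusion are meant coordinatewise. The following paths are internally disjoint.

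- Each large label $y$ has two nodes $y^{\rm in},y^{\rm out}$, joined by $\nu$ *tunnels* of length $\sigma\ell$.
- Each source $x\in y$ is joined to $y^{\rm in}$ by an *access path* of length $\ell$.
- Each small label $z$ is a node. If $z\subset y$, it is joined to $y^{\rm out}$ by a *link* of length $\varepsilon\ell$.
- Each $z$ is joined to $t$ by a *final path* of length $\ell$.

Edges of the first three kinds carry the label $y$, and edges of a final path carry the label $z$. After the leaves are attached, the diameter is $O(\ell)$ and $\log n\le C_bh+O(\log\ell)$, where $C_b$ depends only on $b$. For large $\ell$ and $h$ we thus have $\lambda\log n\le\varepsilon^2\log N$.

**The randomized algorithm.** A leaf with input 1 notifies its source $x$. The source independently chooses uniform $(m-1)$-sets $z_i\subseteq[b]\setminus\{x_i\}$, puts $y_i=z_i\cup\{x_i\}$, and sends $z$ to $y^{\rm in}$. That node sends $\nu$ additive shares of an encoding of $z$, one through each tunnel. Then $y^{\rm out}$ recovers $z$ and sends a bare token through $z$ to $t$. The timing is the same for all leaves.

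Other nodes with input 1 send a token to $t$ along a shortest path. Simultaneous messages are bundled, in the same order on parallel tunnels. This is a quiet OR algorithm.

The route from a leaf has a fixed shape and at most $4\ell$ edges. The set $J$ of tapped positions on it is independent of $(U,R)$. Let $T$ list the tapped route edges together with what the adversary sees on them. Then $(T,F)$ determines the view.

Compare the law of $F$ given $(U,R,J)$ with the law that taps the edges of $T$ and taps every other edge with probability $p$. The divergence is at most $4\ell\lambda\log\mathrm e=O(1)$. Hence the leakage is at most $\mathrm I(U;T\mid J)+O(1)$. We bound this quantity according to $J$.

| Taps on the route | Probability at most | Information at most |
|---|---|---|
| the leaf edge, and possibly others | $\lambda$ | $\log n$ |
| two or more, without the leaf edge | $8\varepsilon^2$ | $\log N$ |
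| one, on the access path or link | $\varepsilon+\varepsilon^2$ | $\log N$ |
| one, in a tunnel | $\nu\sigma\varepsilon$ | $\mathrm I(X;y)=\sigma\log N$ |
| one, on the final path | $\varepsilon$ | $\mathrm I(X;z)=h\log\frac b{b-m+1}\le\varepsilon\log N$ |

In the fourth row, the content is hidden in case a) and is a uniform share in case b). The leakage is therefore at most
$$\varepsilon(1+\nu\sigma^2+11\varepsilon)\log N+O(1).\tag{13}$$
It is $\Omega(\log n)$ by Theorem 3.2 and (5).

**Prices for a deterministic algorithm.** Let $P$ be the initial part of the deviation list, stopped as soon as it has $3\ell$ edges or touches $t$ or a source other than $X$. Those nodes are at distance at least $2\ell$ from $X$, so $|P|\ge2\ell$. Put $q(e)=\Pr(e\in P)$, and call $c(e)=\log_N(1/q(e))$ the *price* of $e$.

Since the algorithm is deterministic, its leakage is at least $\mathrm H(e^*\mid F)$. Replace $e^*$ by the null symbol when it is not in $P$. This raises its entropy by at most one bit. Given $F$, the new variable equals any edge $e$ with probability at most $q(e)$. The leakage is thus at least
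$$p\,\mathrm e^{-3\varepsilon}\log N\cdot\mathrm E\sum_{e\in P}c(e)-1.\tag{14}$$

For an edge $e'$ with label $y'$, let $\theta$ be the fraction of coordinates $i$ with $X_i\in y'_i$. We claim that, with probability $1-o(1)$, the following hold for all edges simultaneously.

1. The leaf edges and access-path edges of $X$, which we call its *own* edges, have price at least $1-\varepsilon$.
2. $c(e')\ge\sigma\theta-2\varepsilon$.
3. If $e$ has a label $y\ni X$ with $|y_i\setminus y'_i|\le3/\varepsilon$ for all $i$, then $c(e)+c(e')\ge1-(1-\sigma)\theta-2\varepsilon$.

Indeed, $\sum_eq(e)\le3\ell$. So at most $3\ell N^u$ edges have price at most $u$, and at most $9\ell^2N^u$ pairs have total price at most $u$. Each edge is an own edge of at most one source.

For fixed $e'$ and $\theta$, the number of sources concerned in item 2 is at most
$$2^hm^{\theta h}b^{(1-\theta)h}\le N^{1-\sigma\theta+\varepsilon}.$$
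For fixed $e,e'$ and $\theta$, the number concerned in item 3 is at most
$$2^hm^{\theta h}(3/\varepsilon)^h\le N^{(1-\sigma)\theta+\varepsilon}.$$
There are $h+1$ values of $\theta$. Hence only $O(h\ell^2N^{1-\varepsilon})=o(N)$ sources violate any item.

**The price of $P$.** We show that items 1–3 imply
$$\sum_{e\in P}c(e)\ge(1+\sigma-3\varepsilon)\ell.\tag{15}$$
By Lemma 2.2, $P$ is connected. So it either consists of own edges or contains a whole access path of $X$. In both cases it has at least $\ell$ own edges. Let $e'$ be a cheapest edge of $P$. If $c(e')\ge\sigma-2\varepsilon$, then (15) follows from $|P|\ge2\ell$.

Otherwise $e'$ is not an own edge, and by item 2 its label $y'$ does not contain $X$. Take a simple path in $P$ from $X$ whose last edge is $e'$. By the stopping rule, neither $t$ nor another source is an inner node of this path. It must therefore begin with a whole access path and a whole tunnel of some label $y\ni X$.

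After that, its label changes only at the end of a whole link, and each change removes at most one element from each coordinate. It crosses at most $3/\varepsilon$ links. So item 3 applies to $e'$ and a cheapest edge $e$ of that tunnel.

Outside this access path and tunnel, $P$ has at least $\ell$ more edges. This is clear if $|P|=3\ell$. Otherwise $P$ contains a whole final path or a whole access path of another source. The total price, divided by $\ell$, is therefore at least
$$
1-\varepsilon+\sigma c(e)+c(e')=1-\varepsilon+\sigma\big(c(e)+c(e')\big)+(1-\sigma)c(e').
$$
Substituting items 2 and 3 cancels the terms in $\theta$ and gives (15).

By (14) and (15), the deterministic leakage is at least $\varepsilon(1+\sigma-O(\varepsilon))\log N$ for large $h$, with an absolute implicit constant. As $\varepsilon\to0$, the ratio of this bound to (13) tends to $\frac{1+\sigma}{1+\nu\sigma^2}$. This equals $35/29>1.2$ in case a) and $10/9>1.1$ in case b). ∎

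## 6 Discussion

### 6.1 Remaining Gaps

The constant $\gamma$ is exact for the comparison between the optimum and $M_\lambda$. We have not determined the constant for the comparison between convergecast and the optimum. For quiet algorithms with encryption and leakage tending to infinity, its worst-case value lies between $1.2$ and $\gamma$.

When both $D$ and $p\beta$ are polynomial in $n$, the additive term in Theorem 4.3 b) is of order $\log n$. The lower bound still holds there, but we do not claim to match it. We also give no matching algorithm that uses cover traffic without encryption.

### 6.2 Other Issues

**Finding the Tree.** Exact $k$-medians are not needed. The function $S\mapsto\frac1n\sum_v\mathrm e^{-\lambda d(v,S)}$ is monotone and submodular. So $cj$ greedy centers achieve at least a fraction $1-\mathrm e^{-c}$ of the best value for $j$ centers [11]. Take $c=\lceil\ln(1+\log n)\rceil$, and run the proof of Theorem 4.2 with greedy sets and with $ck$ in place of $k$. This finds a tree with polynomially many arithmetic operations, at an extra cost of $O(1+\log c)$ bits.

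**Shared Keys.** Section 3 never uses independence between the coins of different nodes. The lower bound therefore survives any secret setup that is independent of the initiator and the taps, although $\Pi(Y,s)$ needs no shared randomness.
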